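\documentclass[journal]{IEEEtran}
\usepackage{amsmath,amssymb,amsthm,cite}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{definition}{Definition}
\newcommand{\A}{\mathcal{A}_k}
\newcommand{\PO}{\mathcal{P}_{\Omega}}
\newcommand{\I}{\mathcal{I}}

\begin{document}
\title{A Short Proof of Exact Recovery for Inductive Convolution Nuclear Norm Minimization}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Inductive Convolution Nuclear Norm Minimization (ICNNM) completes an arbitrarily sampled tensor with the help of a fixed orthonormal bank of $k$ filters. Li et al.\ derived its recovery guarantee from a dual certificate and the theory of deterministic matrix completion. We give a self-contained proof that needs only the triangle and Cauchy--Schwarz inequalities. It also yields more: if $s$ entries are missing and $r$ filters respond to the target, then $2rs<k$ suffices for exact recovery. The coherence and the spectral correlation coefficient in the original condition thus drop out, and the factor $2$ is optimal. The guarantee for noisy data follows in a few further lines, with a smaller error bound.
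\end{abstract}

\section{Introduction}
\IEEEPARstart{T}{ensor} completion asks for the unobserved entries of a multi-way array. Most of its theory assumes that the observed positions are random, an assumption that fails in forecasting or frame interpolation, where entire slices are absent. Liu and Zhang~\cite{cnnm} therefore posed the problem of \emph{tensor completion with arbitrary sampling} (TCAS).

\begin{definition}
In TCAS, a target $L_0\in\mathbb{R}^{m_1\times\cdots\times m_n}$ is to be determined from its entries on an index set $\Omega$, with no assumption on how $\Omega$ is arranged.
\end{definition}

Their method, Convolution Nuclear Norm Minimization (CNNM), is the program
\begin{equation}\label{eq:cnnm}
\min_L\|\A(L)\|_*,\quad\text{s.t. }\PO(L)=\PO(L_0),
\end{equation}
where $\A(L)$ is the convolution matrix of $L$ and $\PO$ keeps the observed entries. To avoid singular value decompositions, Li et al.~\cite{icnnm} fix an orthogonal matrix $K$ of pre-learned filters and solve
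\begin{equation}\label{eq:icnnm}
\min_L\|\A(L)K\|_{2,1},\quad\text{s.t. }\PO(L)=\PO(L_0),
\end{equation}
which they call Inductive CNNM (ICNNM). Their main theorem gives a sampling rate above which $L_0$ is the only solution of~\eqref{eq:icnnm}.

The proof in~\cite{icnnm}, the only one known to us, has three stages. It establishes a subgradient criterion for uniqueness, builds a dual certificate by inverting a product of projections, and bounds the certificate through four results of~\cite{iso} on isomerism and relative condition numbers. Dual certificates also underlie the later analysis of a reflective variant of CNNM under random sampling~\cite{rcnnm}.

We shall dispense with all three stages. A perturbation confined to a few entries cannot excite any one filter strongly, while its total energy over the filter bank is fixed. Its response is therefore spread over many filters, and the few that respond to $L_0$ carry less than half of it. The contributions are as follows:
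\begin{itemize}
\item We prove the exact and the noisy recovery theorems of~\cite{icnnm} from one elementary inequality (Lemma~\ref{lem}), quoting no outside result.
\item We remove two parameters from their hypotheses, show that the resulting threshold is sharp, and obtain the same threshold for CNNM.
\end{itemize}

The underlying idea is classical. For the discrete Fourier transform of length $m$, exact $\ell_1$ recovery under $2rs<m$ is due to Donoho and Stark~\cite{ds}, following Logan~\cite{logan}. The ``less than half'' criterion is the null space condition of Donoho and Huo~\cite{dh}. Wigderson and Wigderson~\cite{ww} stress that uncertainty principles of this kind need only an $\ell_1\to\ell_\infty$ bound and unitarity, and they present Kuperberg's proof, in that style, of Meshulam's rank--support inequality for group convolution. What we add is the observation that every orthonormal filter bank has these two properties, whatever its kernel size or coherence, and that this settles the theorems of~\cite{icnnm}.

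\section{Notations and Preliminaries}
\subsection{Summary of Main Notations}
Tensors have size $m_1\times\cdots\times m_n$ and kernels have size $k_1\times\cdots\times k_n$, where $k_j\le m_j$. Put $m=\prod_jm_j$ and $k=\prod_jk_j$. We write $\|\cdot\|_F$ for the Frobenius norm and $\|\cdot\|_1$ for the sum of the absolute values of the entries. For matrices, $\|\cdot\|$ is the operator norm, $\|\cdot\|_*$ is the nuclear norm, and $\|\cdot\|_{2,1}$ adds up the Euclidean norms of the columns. The map $\PO$ sets the entries outside $\Omega$ to zero. The sampling rate and the number of missing entries are
\[
\rho_0=|\Omega|/m\quad\text{and}\quad s=(1-\rho_0)m.
\]

\subsection{Convolution Matrix}
With multi-indices read modulo $(m_1,\dots,m_n)$, the circular convolution of a tensor $L$ and a kernel $X$ is
\[
[L\star X]_u=\sum_t[L]_{u-t}[X]_t .
\]
The convolution matrix $\A(L)\in\mathbb{R}^{m\times k}$ has entries $[\A(L)]_{u,t}=[L]_{u-t}$, so that $\mathrm{vec}(L\star X)=\A(L)\mathrm{vec}(X)$.

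\section{Methods and Analysis}
Let $\bar\kappa_1,\dots,\bar\kappa_k$ be kernels for which the $k\times k$ matrix $K=[\mathrm{vec}(\bar\kappa_1),\dots,\mathrm{vec}(\bar\kappa_k)]$ is orthogonal. How they were learned plays no role. The objective of~\eqref{eq:icnnm} is
\[
f(L)=\|\A(L)K\|_{2,1}=\sum_{i=1}^k\|L\star\bar\kappa_i\|_F .
\]

\subsection{Recovery Conditions}
We assume $L_0\ne0$, as is needed to define the parameters of~\cite{icnnm}.

\begin{definition}[\cite{icnnm}]
Let $\I=\{i:L_0\star\bar\kappa_i\ne0\}$, and let $K_\I$ consist of the columns of $K$ indexed by $\I$.
\begin{itemize}
\item The \emph{relative convolution rank} is $r=|\I|\ge1$.
\item The \emph{spectral correlation coefficient} $\alpha$ is the operator norm of the matrix obtained from $\A(L_0)K$ by scaling each nonzero column to unit length.
\item The \emph{coherence} is $\mu=\frac kr\max_t\|[K_\I]_{t,:}\|_F^2$.
\end{itemize}
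\end{definition}

In~\cite{icnnm} these are written $r_K(L_0)$, $\alpha_K(L_0)$ and $\mu_K^\I$. About the last two we need only
\begin{equation}\label{eq:one}
\alpha\ge1\quad\text{and}\quad\mu\ge1.
\end{equation}
The first holds because the matrix defining $\alpha$ has a unit column. The second holds because the squared norms of the $k$ rows of $K_\I$ sum to $r$.

\subsection{Main Results}
The second assertion of the following theorem is the main result of~\cite{icnnm}, stated there as Theorem~1.

\begin{theorem}[Noiseless]\label{thm:exact}
If $2rs<k$, then $L_0$ is the unique minimizer of~\eqref{eq:icnnm}. In particular, this is the case whenever
\begin{equation}\label{eq:cond1}
\rho_0>1-\frac{k}{(1+\alpha^2)\mu rm}.
\end{equation}
\end{theorem}

For noisy observations $\PO(M)$, the program becomes
\begin{equation}\label{eq:noisy}
\min_Lf(L),\quad\text{s.t. }\|\PO(L-M)\|_F\le\epsilon .
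\end{equation}

\begin{theorem}[Noisy]\label{thm:noisy}
Let $\|\PO(M-L_0)\|_F\le\epsilon$, and let $\bar L$ be any minimizer of~\eqref{eq:noisy}. If $2rs<k$, then
\begin{equation}\label{eq:err}
\|\bar L-L_0\|_F\le\Big(2+\frac{2k\sqrt s}{k-2rs}\Big)\epsilon .
\end{equation}
In particular, $\|\bar L-L_0\|_F\le(10\sqrt s+2)\epsilon$ whenever
\begin{equation}\label{eq:cond2}
\rho_0>1-\frac{0.64k}{(0.64+\alpha^2)\mu rm}.
\end{equation}
\end{theorem}

Under~\eqref{eq:cond2}, Theorem~2 of~\cite{icnnm} bounds the error by $(18\sqrt k+2)(\alpha+\sqrt{1+\alpha^2})\epsilon/\alpha$. Since~\eqref{eq:cond2} forces $s<k$, that bound follows from ours.

The argument carries over to CNNM. This is a by-product and is not used for the two theorems.

\begin{proposition}[CNNM]\label{prop}
Let $r_0$ be the rank of $\A(L_0)$. If $2r_0s<k$, then $L_0$ is the unique minimizer of~\eqref{eq:cnnm}.
\end{proposition}

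The condition of~\cite{cnnm} reads $4\mu_0r_0s<k$, where $\mu_0\ge1$ is the convolution coherence of $L_0$. In~\cite{icnnm} it is compared with~\eqref{eq:cond1} to account for the better accuracy of ICNNM. As $r_0\le r$, Proposition~\ref{prop} shows that CNNM succeeds whenever~\eqref{eq:cond1} holds, so the advantage seen in experiments calls for a different explanation.

\section{Mathematical Proof}
\subsection{Proof of Theorem~\ref{thm:exact}}
Every tensor $N$ satisfies
\begin{align}
\|N\star\bar\kappa_i\|_F&\le\|N\|_1\quad\text{for all }i,\label{eq:peak}\\
\sum_{i=1}^k\|N\star\bar\kappa_i\|_F^2&=k\|N\|_F^2.\label{eq:energy}
\end{align}
Indeed, $N\star\bar\kappa_i$ is a linear combination of circular shifts of the zero-padded kernel $\bar\kappa_i$. These shifts have unit norm and the coefficients are the entries of $N$, which gives~\eqref{eq:peak}. The left side of~\eqref{eq:energy} is $\|\A(N)K\|_F^2=\|\A(N)\|_F^2$, and each of the $k$ columns of $\A(N)$ is a rearrangement of $N$.

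\begin{lemma}\label{lem}
If $\PO(\Delta)=0$, then
\[
\sqrt s\,\big(f(L_0+\Delta)-f(L_0)\big)\ge(k-2rs)\|\Delta\|_F .
\]
\end{lemma}

\begin{proof}
We may assume $\Delta\neq0$. Put $b_i=\|\Delta\star\bar\kappa_i\|_F$ and $\beta=\sqrt s\,\|\Delta\|_F$. As $\Delta$ has at most $s$ nonzero entries, \eqref{eq:peak} and Cauchy--Schwarz give $b_i\le\|\Delta\|_1\le\beta$.

On passing from $L_0$ to $L_0+\Delta$, the $i$th term of $f$ falls by at most $b_i$ if $i\in\I$, and rises from $0$ to $b_i$ if $i\notin\I$. Hence
\begin{equation}\label{eq:tri}
f(L_0+\Delta)-f(L_0)\ge\sum_{i=1}^kb_i-2\sum_{i\in\I}b_i .
\end{equation}
Multiply by $\beta$, and use $0\le b_i\le\beta$ and then~\eqref{eq:energy}:
\begin{align*}
\beta\big(f(L_0+\Delta)-f(L_0)\big)&\ge\sum_{i=1}^kb_i^2-2r\beta^2\\
&=(k-2rs)\|\Delta\|_F^2 .
\end{align*}
Dividing by $\|\Delta\|_F$ proves the lemma.
\end{proof}

Any feasible point of~\eqref{eq:icnnm} other than $L_0$ has the form $L_0+\Delta$ with $\PO(\Delta)=0$ and $\Delta\ne0$. If $2rs<k$, the lemma gives $f(L_0+\Delta)>f(L_0)$. Finally, \eqref{eq:cond1} says that $(1+\alpha^2)\mu rs<k$, which implies $2rs<k$ by~\eqref{eq:one}.\hfill$\blacksquare$

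\subsection{Proof of Theorem~\ref{thm:noisy}}
Write $\bar L-L_0=E+\Delta$ with $E=\PO(\bar L-L_0)$, so that $\PO(\Delta)=0$. Both $\bar L$ and $L_0$ are feasible for~\eqref{eq:noisy}, whence $\|E\|_F\le2\epsilon$ and $f(\bar L)\le f(L_0)$. Cauchy--Schwarz and~\eqref{eq:energy} give $f(E)\le k\|E\|_F$. By the triangle inequality,
\[
f(L_0+\Delta)\le f(\bar L)+f(E)\le f(L_0)+2k\epsilon .
\]
Lemma~\ref{lem} now yields $(k-2rs)\|\Delta\|_F\le2k\sqrt s\,\epsilon$, and adding $\|E\|_F\le2\epsilon$ to the resulting bound on $\|\Delta\|_F$ gives~\eqref{eq:err}.

Under~\eqref{eq:cond2}, inequality~\eqref{eq:one} gives $rs<\frac{0.64}{1.64}k<\frac25k$. Thus $k-2rs>k/5$, and~\eqref{eq:err} is at most $(10\sqrt s+2)\epsilon$.\hfill$\blacksquare$

\subsection{Proof of Proposition~\ref{prop}}
Mirsky's inequality~\cite{mirsky} states that real $m\times k$ matrices satisfy $\|A+B\|_*\ge\sum_i|\sigma_i(A)-\sigma_i(B)|$, with singular values in decreasing order. We use it as in~\cite{oymak}. For $\Delta\ne0$ with $\PO(\Delta)=0$, take $A=\A(L_0)$, $B=\A(\Delta)$ and $b_i=\sigma_i(B)$. Then
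\[
\|A+B\|_*-\|A\|_*\ge\sum_{i=1}^kb_i-2\sum_{i\le r_0}b_i .
\]
Applying~\eqref{eq:peak} and~\eqref{eq:energy} with the right singular vectors of $B$ as filters gives $b_i\le\beta=\sqrt s\,\|\Delta\|_F$ and $\sum_ib_i^2=k\|\Delta\|_F^2$. As after~\eqref{eq:tri}, $\beta$ times the right side is at least $(k-2r_0s)\|\Delta\|_F^2>0$.\hfill$\blacksquare$

\section{Example}
The Dirac comb, which is the extremal signal in~\cite{ds}, shows that Theorem~\ref{thm:exact} fails at $2rs=k$ for all $r,s\ge1$.

Take $n=1$ and $m=k=2rs$. Let $L_0$ and $L_1$ vanish off the multiples of $r$, with $[L_0]_{jr}=1$ and $[L_1]_{jr}=(-1)^j$. Let $\Omega$ omit the $s$ odd multiples of $r$, so that $\PO(L_1)=\PO(L_0)$. The shifts of $L_0$ and of $L_1$ by $1,\dots,r$, divided by $\sqrt{2s}$, are $2r$ orthonormal vectors. Complete them to an orthogonal matrix $K$.

Both signals are even, so the rows of $\A(L_0)$ and $\A(L_1)$ are shifts of $L_0$ and $L_1$, respectively. Up to sign, each of the $r$ chosen shifts occurs $2s$ times. Thus $\A(L_0)K$ and $\A(L_1)K$ each have exactly $r$ nonzero columns, which have disjoint supports and norm $2s$. It follows that $f(L_1)=f(L_0)$, and $L_0$ is not the unique minimizer.

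Here $\alpha=1$, and every row of $K_\I$ has squared norm $1/(2s)$, so $\mu=1$. The strict inequality in~\eqref{eq:cond1} therefore cannot be relaxed either.

\section{Conclusion and Future Work}
The recovery guarantees of ICNNM rest on two facts about an orthonormal filter bank, the peak bound~\eqref{eq:peak} and the energy identity~\eqref{eq:energy}. They lead directly to the condition $2rs<k$, which is implied by the condition of~\cite{icnnm} and is optimal in terms of $r$, $s$ and $k$. This worst-case count does not favor ICNNM over CNNM. It would be of interest to find a guarantee that captures the benefit of pre-learned filters on data such as natural images, where few filter responses vanish exactly.

\end{document}
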